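# Sparse Jacobians make regularized diffusion models efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taheri and Lederer proposed $\ell_1$-regularized score matching as a way to replace the dimension $d$ by a sparsity level $s$ in the guarantees for diffusion models. We determine which kind of sparsity achieves this. For a distribution with bounded posterior covariances, let $s$ be the *average* $\ell_1$-norm of a row of the denoiser's Jacobian. We prove that a convex version of their estimator reaches Kullback–Leibler error $\tau$ per coordinate from $(2s)^{\operatorname{polylog}(1/\tau)}\log d$ samples. No graph, parametric model, or realizability is assumed. Conversely, approximate sparsity of the Jacobian is necessary for any $\ell_1$-bounded network to be accurate, and every estimator needs $s^{\Omega(\log(1/\tau))}+\Omega(\log d)$ samples.

## 1 Introduction

A diffusion model learns to remove Gaussian noise from data and then generates samples by repeated denoising. Its cost has three parts: the number of training samples, the number of steps, and the work in each step. Existing guarantees typically let these grow with the dimension $d$.

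Taheri and Lederer [1] asked whether $\ell_1$-regularization can replace $d$ by a much smaller sparsity level, as it does in regression. Their analysis assumes that the score vector has few relevant entries, and its approximation term is removed by assuming that a network represents the score exactly. This leaves open which distributions the method can actually learn. Moreover, Gaussian noise makes score vectors dense (Remark 3.1).

We place the sparsity one derivative higher. Every pixel has to be denoised, but each denoised pixel may be sensitive to only a few input pixels. These pixels are unknown, they may change with the input, and there need only be few of them on average. The main difficulty is to turn this information about derivatives into a small model of the denoiser itself.

**Contribution.** Under a bound on the posterior covariances, we prove the following.

- A convex $\ell_1$-regularized estimator reaches error $\tau$ per coordinate from $(2s)^{\operatorname{polylog}(1/\tau)}\log d$ samples and $O(1/\tau)$ steps, without knowing $s$ (Theorem 3.2).
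- A denoiser coordinate whose gradient is sparse on average is close to a polynomial of polylogarithmic degree in a *fixed* set of $s^2e^{\operatorname{polylog}(1/\tau)}$ variables (Theorem 3.3).
- Sparsity of the Jacobian is necessary and sufficient for $\ell_1$-regularization to learn the denoiser from $O(\log d)$ samples (Theorem 3.4).
- For every estimator, $\log d$ samples are needed, and the exponent of $s$ must grow at least like $\log(1/\tau)$ (Theorem 3.5).

**Paper outline.** Section 2 fixes the setting, and Section 3 presents the estimator and the main results. Section 4 states the technical results, Section 5 discusses related work, and Section 6 gives examples. Section 7 concludes. The proofs are in the Appendix.

## 2 Preliminaries on denoising and the discrete-time process

**Notations.** For a vector, matrix, or tensor, $|\cdot|$ is the Euclidean norm of its entries, $|\cdot|_1$ their absolute sum, and $|\cdot|_0$ the number of nonzero entries. We write $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. The vector $Z$ is standard Gaussian and independent of the data, and $\gamma$ is its law. The Euclidean Wasserstein distance is $W_1$. Constants $c,C>0$ depend only on the number $L$ in Assumption 1 below, and they may change from line to line.

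### 2.1 Denoising score matching

Let $X\sim\mu$ be a data point in $\mathbb R^d$. As usual, we stop the diffusion at a positive noise level. Measuring the data in units of that level, our target is
$$q=\mu*\gamma .$$
We index the noise by the signal-to-noise ratio $t\in[0,1]$, which is a reparametrization of the usual forward process [2]. With an independent Brownian motion $B$, set
$$Y_t=tX+B_t,\qquad m_t(y)=\mathbb E[X\mid Y_t=y].$$
Then $Y_1\sim q$, and $dY_t=m_t(Y_t)\,dt+dW_t$ for a Brownian motion $W$.

The normalized input is $V_t=Y_t/\sqrt t$, with $V_0=0$. For $t>0$, we can write $V_t=\sqrt tX+Z$. The denoiser is $f_t(v)=\mathbb E[X\mid V_t=v]$, with coordinates $f_{t,i}$ and with $f_0\equiv\mathbb EX$. For $t>0$, the score of $V_t$ is $\sqrt t f_t(v)-v$, and
$$\nabla f_t(v)=\sqrt t\,\operatorname{Cov}(X\mid V_t=v).\tag{1}$$

### 2.2 Discrete-time diffusion process

Fix the grid $t\in\{0,1/T,\dots,1-1/T\}$. A model $g=(g_{t,i})$ has the score matching error
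$$\mathcal E(g)=\frac1{dT}\sum_{t,i}\|g_{t,i}(V_t)-f_{t,i}(V_t)\|_2^2 .$$
It generates samples by
$$\widehat Y_0=0,\qquad \widehat Y_{t+1/T}=\widehat Y_t+\frac1T\,g_t\bigl(\widehat Y_t/\sqrt t\bigr)+\frac{Z_t}{\sqrt T},\tag{2}$$
with independent standard Gaussian vectors $Z_t$ and the convention $0/0=0$. We denote the law of $\widehat Y_1$ by $p_g$.

We measure accuracy by $\mathrm{KL}(q\|p_g)/d$, the excess log-loss per coordinate. Some normalization is unavoidable when $n\ll d$, since even an unknown Gaussian mean costs a total divergence of order $d/n$.

## 3 Regularizing denoising score matching

### 3.1 The estimator and the assumptions

Let $X^1,\dots,X^n$ be independent samples from $\mu$, and let $V_t^j$ be a noisy version of $X^j$ as above. For a confidence level $\delta\in(0,1)$, put
$$N=\frac{n}{\log(2dT/\delta)},\qquad M=\log N,$$
where we assume $N\ge3$. For multi-indices of degree $|\alpha|_1\le k$, define the clipped monomials and their linear combinations by
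$$\phi_\alpha(v)=\prod_{j=1}^d\bigl(\max\{-1,\min\{1,v_j/M\}\}\bigr)^{\alpha_j},\qquad g_\theta=\sum_{\alpha}\theta_\alpha\phi_\alpha .$$
Our estimator is $\hat f_{t,i}=g_{\hat\theta_{t,i}}$, where
$$\hat\theta_{t,i}\in\operatorname*{arg\,min}_\theta\Bigl\{\frac1n\sum_{j=1}^n\bigl(X_i^j-g_\theta(V_t^j)\bigr)^2+r|\theta|_1^2\Bigr\},\qquad r=C_0\sqrt{\frac kN},\tag{3}$$
and $C_0$ is the constant from Lemma 4.2. Writing $\theta=\kappa\Theta$ with $|\Theta|_1\le1$ turns the penalty into the scale penalty $r\kappa^2$ of [1]. We use one scale for each output coordinate and noise level, and our fixed features make the problem convex.

For $y\in\mathbb R^d$ and a diagonal matrix $D\succeq0$, define the tilt
$$\mu_{y,D}(dx)\propto e^{\langle y,x\rangle-\langle x,Dx\rangle/2}\mu(dx).$$
We call $\mu$ *$L$-regular* if all these tilts exist and have covariance at most $LI$.

**Assumption 1 (Bounded posterior covariances).** For some $L\ge1$, the law $\mu$ is $L$-regular and $\max_i|\mathbb EX_i|\le L$.

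Thus the posterior mean is $L$-Lipschitz in $y$, also when different pixels carry different amounts of noise. The assumption permits discrete data and exponentially many modes. It does not require $q$ to be close to a Gaussian or to a manifold.

**Assumption 2 (Sparsity on average).** For some $s\ge1$ and $\epsilon\ge0$, there are vector fields $a_{t,i}$ with
$$\frac1{dT}\sum_{t,i}\mathbb E|a_{t,i}(V_t)|_1\le s,\qquad \frac1{dT}\sum_{t,i}\mathbb E|\nabla f_{t,i}(V_t)-a_{t,i}(V_t)|^2\le\epsilon^2 .$$

Under Assumption 1, this always holds with $s=L\sqrt d$ and $\epsilon=0$. If the rows of the Jacobian have $s_0\ge1$ nonzero entries on average, it holds with $s=L\sqrt{s_0}$ and $\epsilon=0$. No uniform bound over rows or inputs is needed.

**Remark 3.1 (Score vectors are dense).** Let $\mathbb E|X|^2\le d$, and let $S$ be the score of $U=\sqrt{\bar\alpha}X+\sqrt{1-\bar\alpha}Z$, evaluated at $U$, where $\bar\alpha\le1/2$. Since $\mathbb E\langle S,U\rangle=-d$, we have $\mathbb E|S|^2\ge d$. Since $S=-\mathbb E[Z\mid U]/\sqrt{1-\bar\alpha}$, we have $\mathbb ES_j^4\le12$. By Cauchy–Schwarz, every random vector $S'$ with $\mathbb E|S'|_0\le s$ satisfies
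$$\mathbb E|S-S'|^2\ge d-\sqrt{12sd}.$$
Hence, if a fixed fraction of the steps has $\bar\alpha\le1/2$, the accuracy in the sparsity assumption of [1] is at least of order $\sqrt d$ unless $s$ is of order $d$.

### 3.2 Main results

Throughout, $\tau\in(0,1)$ and $\ell=\log(e/\tau)$.

**Theorem 3.2 (Non-asymptotic guarantee).** *Suppose that Assumptions 1 and 2 hold, and take $k=\lceil C_1\ell^3\rceil$ for a suitable constant $C_1=C_1(L)$. If*
$$n\ \ge\ s^{32k}\,e^{C\ell^7}\,\log(2dT/\delta),\tag{4}$$
*then, with probability at least $1-\delta$, the estimator (3) satisfies $\mathcal E(\hat f)\le\tau+C\epsilon^2$. If also $T\ge L/\tau$, then on the same event*
$$\frac1d\,\mathrm{KL}(q\,\|\,p_{\hat f})\le\tau+C\epsilon^2 .$$

The estimator uses neither $s$ nor $\epsilon$. The theorem covers all sparsity levels and accuracies. For instance, taking $s=L\sqrt d$ and $\tau=\tau'/d$ gives *total* divergence at most $\tau'$, with quasi-polynomially many samples and variables in (3), under Assumption 1 alone.

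The proof rests on the following structure theorem.

**Theorem 3.3 (Sparse gradients imply small models).** *Suppose that Assumption 1 holds. Fix $t\in(0,1]$ and $i$, and write $f=f_{t,i}$ and $V=V_t$. Suppose that $\mathbb E|a(V)|_1\le s$ and $\|\nabla f(V)-a(V)\|_2\le\epsilon$ for a vector field $a$ and some $s\ge1$. Then there are a set $J\subseteq\{1,\dots,d\}$ and a polynomial $p$ in the variables $v_J$ such that*
$$|J|\le s^2e^{C\ell^4},\qquad \deg p\le C\ell^3,\qquad\|f(V)-p(V_J)\|_2^2\le\tau+C\epsilon^2,$$
*and $\|p(V_J)\|_2\le C$.*

The set $J$ does not depend on the input, although the support of $a$ may.

Next, we show that Assumption 2 is the right condition. A ReLU network of any depth and width whose weight matrices have rows of $\ell_1$-norm at most one is $1$-Lipschitz for the sup-norm. Item (b) below therefore includes every network of scale $\kappa$ in the sense of [1].

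**Theorem 3.4 (Characterization).** *Fix $T$, and consider a family of laws, of arbitrary dimensions, that satisfy Assumption 1 with the same $L$. The following are equivalent, where $s,\kappa,K,k,N_0$ must not depend on the member of the family.*

*(a) For every $\epsilon>0$, Assumption 2 holds with some $s$.*

*(b) For every $\zeta>0$, there is $\kappa$ such that $\mathcal E(g)\le\zeta$ for a model whose coordinates are $\kappa$-Lipschitz for the sup-norm.*

*(c) For every $\zeta>0$, there is $K$ such that $\mathcal E(g)\le\zeta$ for a model whose coordinates each depend on at most $K$ inputs.*

*(d) For every $\zeta>0$, there are $k\ge1$ and $N_0\ge3$ such that (3), with $\delta=1/4$ and $n=\lceil N_0\log(8dT)\rceil$, has $\mathcal E(\hat f)\le\zeta$ with probability at least $3/4$.*

In particular, whenever $\ell_1$-regularized networks of bounded scale can represent the denoiser, the convex program (3) learns it from $O(\log d)$ samples. Lemma 4.4 makes this quantitative.

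The form of (4) is also unavoidable, up to the power of $\ell$.

**Theorem 3.5 (Lower bound).** *There are universal constants $c,\tau_0>0$ with the following property. Let $\tau\le\tau_0$, let $d\ge d_0(\tau)$, and let $2\le s\le\sqrt d$. Suppose that a possibly randomized estimator $\hat p$ satisfies $\mathrm{KL}(q\|\hat p)\le\tau d$ with probability at least $1/2$ for every $\mu$ that meets Assumptions 1 and 2 with $L=2$, this $s$, and $\epsilon=0$. Then, for some $c_\tau>0$,*
$$n\ge c_\tau\bigl(s^{c\log(1/\tau)}+\log d\bigr).$$

Taking $s=\sqrt d$ shows that Assumption 1 alone requires $d^{\Omega(\log(1/\tau))}$ samples. The gain in Theorem 3.2 is thus due to sparsity.

A small divergence per coordinate also identifies the target in Wasserstein distance. The required selection step is not computationally efficient.

**Corollary 3.6 (Wasserstein error).** *Suppose that Assumption 1 holds and that $\mathrm{KL}(q\|p)\le\tau d$, where $\tau d\ge1$. From $p$ and one further sample, one can construct a law $\tilde q$ such that $W_1(q,\tilde q)\le C\sqrt{\tau d}$ with probability at least $1-e^{-\tau d}$.*

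**Remark 3.7 (Computational cost).** Training consists of $dT$ convex quadratic programs with $O((d+1)^k)$ variables each. Each has a solution with at most $n$ nonzero entries: fix the fitted values and take a basic solution of the linear program that minimizes $|\theta|_1$. One run of (2) then costs $O(dTnk)$ operations. For fixed $L,s,\tau,\delta$, training takes polynomial time and generating a sample takes $O(d\log d)$ operations.

## 4 Technical results

From here on, $P=e^L$. The first two lemmas reduce Theorem 3.2 to an approximation problem.

**Lemma 4.1 (Reverse-step error).** *Under Assumption 1, every bounded model $g$ satisfies*
$$\frac1d\mathrm{KL}(q\|p_g)\le\frac L{2T}+\frac{\mathcal E(g)}2 .$$

**Lemma 4.2 (Empirical processes).** *Under Assumption 1 and for large enough $C_0=C_0(L)$, the following holds with probability at least $1-\delta$. For all $t,i,\theta$, with norms taken under the law of $V_t$,*
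$$\|\hat f_{t,i}-f_{t,i}\|_2^2+\frac r2|\hat\theta_{t,i}|_1^2\le\|g_\theta-f_{t,i}\|_2^2+\frac{3r}2|\theta|_1^2+\frac r2 .$$

The next lemma is the source of the polylogarithmic degree. Let $\mathcal S$ be the class of smooth functions that grow at most polynomially, together with all their derivatives. Let $\Pi_k$ be the orthogonal projection in $L^2(q)$ onto polynomials of degree at most $k$, applied coordinatewise.

**Lemma 4.3 (Polynomial approximation).** *Let $\mu$ be $L$-regular. Let $f\in\mathcal S$ be vector-valued with $\|\nabla^jf\|_{L^2(q)}\le(2P)^jj!$ for all $j\ge0$. For integers $R\ge1$ and $k\ge512P^3R^3$,*
$$\|f-\Pi_kf\|_{L^2(q)}\le3\cdot2^{-R}.$$

The last two lemmas are used for the converse results.

**Lemma 4.4 (Accurate models force sparsity).** *Suppose that Assumption 1 holds, and let $\kappa\ge1$ and $\zeta\in(0,1]$. If $\mathcal E(g)\le\zeta$ for a model whose coordinates are $\kappa$-Lipschitz for the sup-norm, then Assumption 2 holds with $s=\kappa$ and $\epsilon^2\le C\sqrt\zeta$.*

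**Lemma 4.5 (Packing).** *If $\mu$ is $L$-regular, $\varphi$ is $1$-Lipschitz, and $u\ge0$, then*
$$q\{\varphi-\mathbb E_q\varphi\ge u\}\le e^{-u^2/(2P^2)}.\tag{5}$$
*Moreover, let $K\ge1$, and let $q_j=\mu_j*\gamma$, with $L$-regular $\mu_j$, have pairwise $W_1$-distances at least $7P\sqrt K$. For any law $p$, fewer than $e^{4K}$ of them satisfy $\mathrm{KL}(q_j\|p)\le K$.*

## 5 Related work

The closest statistical result is due to Baliga [3]. It concerns laws with bounded curvature and bounded posterior covariance, the latter for scalar $D$ only. For that class, the score costs $d^{\Theta(1)}$ samples at small constant relative error, and a noisy score costs $d^{\Theta(\log d)}$ samples at constant total error. We ask for the covariance bound for diagonal $D$, which is the same condition for binary data. In return, sparsity reduces the sample size at constant relative error to $O(\log d)$.

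Other ways around the dimension assume a low-dimensional support [4], a density with low-order factors [5, 6], a given locality structure [7], or an accurate variational approximation of the denoiser [8]. Logarithmic sample sizes are known for sparse Markov random fields with interactions of bounded order [9, 10]. We assume neither a Markov property nor a bound on the order of the interactions.

Locality has also been proposed as an explanation for generalization in image models, where it is measured through the denoiser's gradient [11, 12]. Theorem 3.4 shows that, under Assumption 1, sparse gradients and locality on some graph are equivalent.

Theorem 3.3 belongs to the line of junta theorems started by Friedgut [13]; see Austin [14] for functions that are Lipschitz for the sup-norm. We borrow the idea of comparing $L^1$- and $L^2$-norms of partial derivatives through hypercontractivity. Those theorems concern product measures, and their number of variables is exponential in a power of the inverse error. Here the measure is not a product, and the number of variables is quasi-polynomial.

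Several of our tools are known.

- Lemma 4.1 is the standard martingale argument; compare [2, 15]. In particular, the step count $L/\tau$ does not use sparsity.
- Lemma A.1 goes back to the monotonicity argument of Klartag and Putterman [16]. A version appears in [3], and [17] gives the sharp Gaussian rate of polynomial approximation for strongly log-concave laws.
- The polynomials in the proof of Lemma A.2 were combined with a Poincaré inequality by Li and Liu [18].
- Higher-order smoothing was used for Gaussian mixtures by Gatmiry, Kelner, and Lee [19]. Lemma 4.3 carries out such an argument for all regular laws, using the law's own noising and denoising kernel.

## 6 Examples

The following classes satisfy both assumptions with $\epsilon=0$ and with constants that do not depend on $d$. By (1), it suffices to examine the covariances of the tilts.

**Strongly Rayleigh measures.** These laws on $\{0,1\}^d$ include determinantal processes with Hermitian kernels and random spanning trees. They are negatively correlated and closed under tilts. Each is also a marginal of a strongly Rayleigh measure with a constant coordinate sum [20]. For the latter, each row of the covariance matrix sums to zero. Hence $\sum_j|\operatorname{Cov}(X_i,X_j)|\le2\operatorname{Var}X_i\le1/2$, and we can take $L=s=1$.

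**Ferromagnets with hidden spins.** Consider a ferromagnetic Ising model with arbitrary external fields. Let $\chi$ be the largest row sum of its covariance matrix at zero field. Under any field, the covariances are nonnegative and at most their zero-field values [21]. Thus $L=s=\chi$ works for the model and for all its marginals, which can have interactions of every order.

**Totally positive, strongly log-concave densities.** Let $\mu\propto e^{-U}$ have coordinate means bounded by $L$, with $\nabla^2U\succeq I/L$ and $\partial_i\partial_jU\le0$ for $i\ne j$. The covariance $\Sigma$ of any tilt satisfies $\Sigma\preceq LI$ by the Brascamp–Lieb inequality. Its entries are nonnegative by the FKG inequality. Therefore $|\Sigma|_1=\langle\mathbf1,\Sigma\mathbf1\rangle\le Ld$, and $s=L$. Individual rows can have $\ell_1$-norm of order $\sqrt d$, so the averaging in Assumption 2 matters here.

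## 7 Conclusion

Under bounded posterior covariances, $\ell_1$-regularized score matching learns the denoiser from logarithmically many samples exactly when its Jacobian is approximately sparse on average. A convex program suffices, and the dependence on sparsity and accuracy is quasi-polynomial.

Three questions remain open. The best exponent of $s$ lies between $\log(1/\tau)$ and $\log^3(1/\tau)$. Our degree $k$ grows exponentially with $L$, which is costly when the final noise level is small. Finally, we do not know whether Corollary 3.6 has an efficient counterpart.

## Appendix A. Auxiliary results and proofs

### A.1 Auxiliary results

By definition, $L$-regularity is preserved by tilting, by taking marginals, and by multiplying $X$ by a number in $[0,1]$. It implies $\mathbb Ee^{\langle z,X-\mathbb EX\rangle}\le e^{L|z|^2/2}$. Under Assumption 1, Hölder's inequality then gives, for $|\alpha|_1\le k$,
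$$\mathbb P(|V_{t,j}|>u)\le2e^{-cu^2},\qquad\|V_t^\alpha\|_4\le(Ck)^{k/2}.\tag{6}$$

For $g\in\mathcal S$ and $u\in[0,1]$, define
$$g_u(y)=\mathbb E[g(Y_1)\mid Y_u=y]=\int\mathbb E\,g\bigl(y+(1-u)x+\sqrt{1-u}\,Z\bigr)\,\mu_{y,uI}(dx).$$
The tilts are uniformly sub-Gaussian around their means, and these means are Lipschitz in $y$. Hence $g_u$ and all its derivatives grow at most polynomially, uniformly in $u$. This justifies the uses of Itô's formula and integration by parts below.

The backward equation is $\partial_ug_u+\frac12\Delta g_u+\langle m_u,\nabla g_u\rangle=0$. Differentiating it $j$ times gives
$$d\bigl(\nabla^jg_u(Y_u)\bigr)=\nabla^{j+1}g_u(Y_u)\,dW_u-G_j\,du,\qquad G_j=\nabla^j\langle m_u,\nabla g_u\rangle-(m_u\cdot\nabla)\nabla^jg_u,\tag{7}$$
where $G_j$ is evaluated at $Y_u$.

In the next three lemmas, $\mu$ is $L$-regular and norms of functions are taken under $q$.

**Lemma A.1 (Decay above degree $k$).** *If $g\in\mathcal S$ and $\Pi_kg=0$, then*
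$$\|g_u(Y_u)\|_2^2\le u^{(k+1)/P}\|g\|_2^2 .$$
*Moreover, $\operatorname{Var}_qg\le P\|\nabla g\|_2^2$ for all $g\in\mathcal S$.*

**Lemma A.2 (Derivatives of posterior means).** *Let $m(y)$ be the mean of $\mu_{y,D}$. For all $j\ge1$ and $y,w\in\mathbb R^d$,*
$$|\nabla^j\langle w,m\rangle(y)|\le P^jj!\,|w|.$$

**Lemma A.3 (Polynomials).** *If $\deg p\le k$, then $\|\nabla^jp\|_2\le k^{j/2}\|p\|_2$ and $\|p\|_4\le H\|p\|_2$, where $H^2=(1+4Pk)^k$.*

### A.2 Proof of Theorem 3.2

Let $s_{t,i}$ and $\epsilon_{t,i}^2$ be the summands in Assumption 2. Put $s'=C's/\tau$ for a large constant $C'$. By Markov's inequality, at most a fraction $\tau/C'$ of the pairs $(t,i)$ have $s_{t,i}>s'$. For these pairs, we use $\theta=0$ in Lemma 4.2. Since $\|f_{t,i}\|_2\le C$ and $r\le1$, they contribute at most $\tau/5$ to $\mathcal E(\hat f)$.

Consider any other pair, and write $V=V_t$. We apply Theorem 3.3 with sparsity $s'$ and accuracy $\tau/10$. For suitable $C_1$, it gives a polynomial $p=\sum_\alpha c_\alpha v^\alpha$ of degree at most $k$, in $|J|\le s^2e^{C\ell^4}$ variables, with
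$$\|f_{t,i}-p\|_2^2\le\tau/10+C\epsilon_{t,i}^2,\qquad\|p\|_2\le C.$$
For $t=0$, we simply take $p=\mathbb EX_i$.

*Step 1: Coefficients.* Taylor's formula around $V$ gives
$$\alpha!\,c_\alpha=\partial^\alpha p(0)=\sum_{\beta}\frac1{\beta!}\,\mathbb E\bigl[\partial^{\alpha+\beta}p(V)(-V)^\beta\bigr].$$
At most $(|J|+1)^k$ multi-indices of degree at most $k$ are supported on $J$. Lemma A.3, applied to $\sqrt tX$, and (6) yield
$$\sum_\alpha|c_\alpha|\le(|J|+1)^{2k}(Ck)^k\le\Lambda:=s^{4k}e^{C\ell^7}.$$

*Step 2: Clipping.* Let $\theta_\alpha=c_\alpha M^{|\alpha|_1}$, so that $|\theta|_1\le\Lambda M^k$. The difference $v^\alpha-M^{|\alpha|_1}\phi_\alpha(v)$ is at most $|v^\alpha|$ in absolute value. It vanishes unless one of its at most $k$ variables exceeds $M$ in absolute value. By (6),
$$\|p-g_\theta\|_2\le\Lambda(Ck)^{k/2}\bigl(2ke^{-cM^2}\bigr)^{1/4}\le\Lambda(Ck)^k/N,$$
because $M=\log N$ exceeds a large constant.

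*Step 3: Penalty.* Since $\log N\le8kN^{1/(8k)}$,
$$r\bigl(1+|\theta|_1^2\bigr)\le C\sqrt k\,\Lambda^2(8k)^{2k}N^{-1/4}.$$

Condition (4) says that $N\ge s^{32k}e^{C\ell^7}$. If its constant is large enough, the last two displays give $\|p-g_\theta\|_2^2\le\tau/10$ and $\frac{3r}2|\theta|_1^2+\frac r2\le\tau/5$. Lemma 4.2 now yields
$$\|\hat f_{t,i}-f_{t,i}\|_2^2\le3\tau/5+C\epsilon_{t,i}^2 .$$
Averaging over $(t,i)$ proves the first claim, and Lemma 4.1 gives the second. ∎

### A.3 Proof of Theorem 3.3

The vector $\sqrt tX$ is $L$-regular, so our lemmas apply to the law of $V$. Take $R=\lceil C\ell\rceil$ such that $117P^34^{-R}\le\tau/2$, and take $k=\lceil512P^3R^3\rceil$.

*Step 1: The gradient is nearly a polynomial.* Lemma A.2 gives $|\nabla^{j+1}f|\le P^{j+1}(j+1)!\le P(2P)^jj!$. Applying Lemma 4.3 to $\nabla f/P$, we find that $b_j=\|\partial_jf-\Pi_k\partial_jf\|_2$ satisfies
$$\sum_jb_j^2\le9P^24^{-R}.\tag{8}$$

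*Step 2: The gradient is concentrated on a fixed set.* Write $\partial_jf=a_j+e_j$. By Lemma A.3,
$$\|\Pi_ka_j\|_2^2=\mathbb E[a_j\Pi_ka_j]\le H\|a_j\|_{4/3}\|\Pi_ka_j\|_2.$$
Interpolating between $L^1$ and $L^2$, we obtain
$$\|\Pi_ka_j\|_2\le H\sqrt{\|a_j\|_1\|a_j\|_2}\le\tfrac12\|a_j\|_2+\tfrac12H^2\|a_j\|_1 .$$
We also have $\|\partial_jf\|_2\le b_j+\|\Pi_ka_j\|_2+\|e_j\|_2$ and $\|a_j\|_2\le\|\partial_jf\|_2+\|e_j\|_2$. Combining these bounds and rearranging gives
$$\|\partial_jf\|_2\le2b_j+3\|e_j\|_2+H^2\|a_j\|_1.\tag{9}$$
Note that the large factor $H$ multiplies neither $b_j$ nor $e_j$.

Set $\eta=\tau/(6PH^4s)$ and $J=\{j:\|a_j\|_1>\eta\}$. Since $\sum_j\|a_j\|_1\le s$, we have $|J|\le s/\eta\le s^2e^{C\ell^4}$. By (8) and (9),
$$\sum_{j\notin J}\|\partial_jf\|_2^2\le3\bigl(36P^24^{-R}+9\epsilon^2+H^4\eta s\bigr).\tag{10}$$

*Step 3: Removing the other variables.* Given $V_J$, the law of $X$ is the tilt $\mu_{y,D}$ with $y=\sqrt t\,(V_J,0)$ and $D=t\operatorname{diag}(\mathbf 1_J)$. Conditionally, $V_{J^c}$ is therefore an $L$-regular vector plus independent standard Gaussian noise. Let
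$$f_J=\mathbb E[f(V)\mid V_J]=\mathbb E[X_i\mid V_J].$$
The Poincaré inequality of Lemma A.1, applied conditionally, gives
$$\|f-f_J\|_2^2\le P\sum_{j\notin J}\|\partial_jf\|_2^2 .$$

*Step 4: Approximating on $J$.* The function $f_J$ is again a posterior mean, so $|\nabla^jf_J|\le P^jj!$ for $j\ge1$. We apply Lemma 4.3 to $(f_J-\mathbb EX_i)/P$ under the law of $V_J$. The projection $p$ of $f_J$ onto polynomials of degree at most $k$ in $v_J$ satisfies $\|f_J-p\|_2\le3P2^{-R}$ and $\|p\|_2\le\|X_i\|_2\le C$. By orthogonality and (10),
$$\|f-p\|_2^2\le117P^34^{-R}+27P\epsilon^2+3PH^4\eta s\le\tau+27P\epsilon^2.\qquad∎$$

### A.4 Proof of Theorem 3.4

Lemma 4.4 shows that (b) implies (a), and Theorem 3.2 shows that (a) implies (d).

Theorem 3.3 shows that (a) implies (c). As in Section A.2, we use the zero function for the small fraction of pairs with large $s_{t,i}$.

Suppose that (c) holds. The best approximation of $f_{t,i}$ by a function of $v_J$ is the posterior mean $f_J$. It satisfies $|\nabla f_J|_1\le L\sqrt{|J|}$, which gives (b).

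Finally, suppose that (d) holds. With positive probability, the estimator is accurate and the event of Lemma 4.2 occurs. Taking $\theta=0$ there gives $|\hat\theta_{t,i}|_1^2\le1+C/r$, which is bounded independently of $d$. Since $g_\theta$ is $k|\theta|_1$-Lipschitz for the sup-norm, (b) follows. ∎

### A.5 Proof of Theorem 3.5

*Step 1: Counting.* Suppose that $\mathcal F$ is a family of admissible laws on $\{\pm1\}^d$ whose Gaussian convolutions have pairwise $W_1$-distances at least $7P\sqrt{\tau d}$. There are $2^{nd}$ possible data sets. By Lemma 4.5, each output of the estimator is accurate for at most $e^{4\tau d}\le e^d$ members of $\mathcal F$. Summing the success probabilities over $\mathcal F$ gives
$$|\mathcal F|/2\le2^{nd}e^d.\tag{11}$$

We construct two such families. For both, we use that $\mathbb E\sin(x+Z_1)=bx$ for $x=\pm1$, where $b=e^{-1/2}\sin1>1/2$. Unused coordinates are independent random signs.

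*Step 2: The term $\log d$.* Let $m=\lfloor d/2\rfloor$. For a permutation $\pi$ of $\{1,\dots,m\}$, let $X_1,\dots,X_m$ be independent signs and put $X_{m+\pi(j)}=X_j$. The pairs remain independent under tilts, so this law is admissible with $L=s=2$.

The function $\sum_j\sin y_j\sin y_{m+\pi(j)}$ is $\sqrt d$-Lipschitz. Its mean under the noisy law of another permutation $\pi'$ is $b^2|\{j:\pi(j)=\pi'(j)\}|$. Thus permutations that agree in fewer than $m/2$ places give $W_1$-distance at least $c\sqrt d$. Greedy selection yields at least $m!/(2^m\lfloor m/2\rfloor!)\ge e^{cd\log d}$ such permutations. For small $\tau_0$ and large $d$, (11) gives $n\ge c\log d$.

*Step 3: One block with interactions of order $k$.* Let $k\ge2$, and let $m$ now be any integer that is large in terms of $k$. For a tensor $G\in\{\pm1\}^{m^k}$, define a law on $(\{\pm1\}^m)^k$ by
$$\mu_G\propto e^{H_G},\qquad H_G(x)=\beta m^{-(k-1)/2}\langle G,x^1\otimes\dots\otimes x^k\rangle,\qquad\beta=c_0/k^2 .$$
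Call $G$ good if its injective norm is at most $Ck\sqrt m$. Hoeffding's inequality and a $1/(2k)$-net of each of the $k$ spheres show that a uniformly random $G$ is good with probability at least $3/4$. For good $G$ and small $c_0$, we have on $[-1,1]^{km}$
$$\|\nabla^2H_G\|_{\rm op}\le Cc_0,\qquad|\nabla H_G|\le\sqrt m.$$

We use the following result [22, Theorem 2]. There are universal constants $A_1,A_2>0$ such that, if a multilinear Hamiltonian on $\{\pm1\}^{km}$ has Hessian norm at most $h\le A_1$, then its Gibbs measure satisfies
$$\operatorname{Var}\varphi\le(1+A_2h)\sum_j\mathbb E\operatorname{Var}(\varphi\mid x_{-j})$$
for all $\varphi$. Tilts do not change the Hessian. Taking $\varphi$ linear shows that $\mu_G$ is $2$-regular for small $c_0$. It is also centered, since flipping two of the vectors $x^j$ preserves $H_G$.

Let $\mathbb E_0$ denote the uniform expectation, and let $h_j=\partial H_G/\partial x_j^1$. Then $\mathbb E_0h_j^2=\beta^2$, and Bonami's inequality gives $\mathbb E_0h_j^4\le9^k\beta^4$. We use the nonnegativity of relative entropy, then Jensen's inequality, and then the Paley–Zygmund inequality to obtain
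$$\mathbb E_{\mu_G}H_G\ge\log\mathbb E_0e^{H_G}\ge\sum_{j=1}^m\mathbb E_0\log\cosh h_j\ge\omega m,\qquad\omega=\frac{\beta^2}{32\cdot9^k}.$$

Now fix a good $G'$. For independent $x,\tilde x\sim\mu_{G'}$, Hölder's inequality and sub-Gaussianity give
$$\bigl|\mathbb E[x^1\otimes\dots\otimes x^k]\bigr|^2=\mathbb E\prod_{j=1}^k\langle x^j,\tilde x^j\rangle\le(Ckm)^{k/2}.$$
By Hoeffding's inequality, a random $G$ satisfies $\mathbb E_{\mu_{G'}}H_G>\omega m/2$ with probability at most $\exp(-c_km^{k/2+1})$.

We can therefore select good tensors $G_1,\dots,G_Q$ one after another, with $Q\ge\frac12\exp(c_km^{k/2+1})$, such that $\mathbb E_{\mu_{G_i}}H_{G_j}\le\omega m/2$ whenever $i<j$. The function $H_{G_j}(\sin y)$ is $\sqrt m$-Lipschitz, and its mean under $\mu_{G_i}*\gamma$ is $b^k\mathbb E_{\mu_{G_i}}H_{G_j}$. Hence the noisy laws have pairwise $W_1$-distances at least $2^{-k-1}\omega\sqrt m$.

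*Step 4: Many blocks.* Take $m=\lfloor s^2/(4k)\rfloor$ and $D=\lfloor d/(km)\rfloor$ independent blocks. The covariance of every tilt is block diagonal, with rows of $\ell_1$-norm at most $2\sqrt{km}\le s$. All these product laws are thus admissible.

Choose the block labels from a code in $\{1,\dots,Q\}^D$ with distance at least $D/2$ and size at least $Q^{D/2}2^{-D}$; such a code exists by greedy selection. Adding the test functions of the differing blocks gives $W_1$-distances at least
$$\sqrt{D/2}\;2^{-k-1}\omega\sqrt m\ge e^{-Ck}\sqrt d .$$
For $k=\lfloor c\log(1/\tau)\rfloor$, this is at least $7P\sqrt{\tau d}$. If $s$ is large in terms of $k$, then $\log|\mathcal F|\ge c_kds^k$, and (11) gives $n\ge c_ks^k$. For smaller $s$, the claim follows from Step 2 after decreasing $c_\tau$. ∎

### A.6 Proof of Corollary 3.6

Put $K=\tau d$. Among the laws $q'=\mu'*\gamma$ with $L$-regular $\mu'$ and $\mathrm{KL}(q'\|p)\le K$, choose a maximal $7P\sqrt K$-separated family. By Lemma 4.5, it has fewer than $e^{4K}$ members. One of them, say $q_0$, is within $7P\sqrt K$ of $q$.

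For each pair of members, fix a $1$-Lipschitz function $\varphi$ that attains their $W_1$-distance. Adding noise to the new sample gives $Y\sim q$. By (5), all these functions satisfy $|\varphi(Y)-\mathbb E_q\varphi|\le5P\sqrt K$, except with probability $2e^{8K-25K/2}\le e^{-K}$.

Let $\tilde q$ be the member that minimizes $\max_\varphi|\varphi(Y)-\mathbb E_{\tilde q}\varphi|$. This criterion is at most $12P\sqrt K$ at $q_0$. Hence $W_1(\tilde q,q_0)\le24P\sqrt K$ and $W_1(\tilde q,q)\le31P\sqrt K$. ∎

### A.7 Proof of Lemma 4.1

Interpolate (2) by freezing the drift on each grid interval. Girsanov's theorem and data processing give
$$\mathrm{KL}(q\|p_g)\le\frac12\sum_t\int_t^{t+1/T}\mathbb E|m_u(Y_u)-g_t(V_t)|^2\,du .$$
Since $m_u(Y_u)$ is a martingale, the integrand is at most
$$\mathbb E|m_{t+1/T}(Y_{t+1/T})-m_t(Y_t)|^2+\mathbb E|f_t(V_t)-g_t(V_t)|^2 .$$
The first terms sum to at most $\operatorname{tr}\operatorname{Cov}X\le Ld$. ∎

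### A.8 Proof of Lemma 4.2

The variables $\phi_\alpha(V_t)\phi_\beta(V_t)$ are bounded by one, and the variables $X_i\phi_\alpha(V_t)$ have sub-Gaussian norm at most $C$. There are at most $2T(d+1)^{2k}$ of them. For large $C_0$, a union bound shows that all their empirical means are within $r/4$ of their expectations with probability at least $1-\delta$.

Drop the term $X_i^2$, which does not involve $\theta$, from the squared loss. On the above event, the empirical and expected losses differ by at most
$$\frac r4\bigl(|\theta|_1^2+2|\theta|_1\bigr)\le\frac r2|\theta|_1^2+\frac r4 .$$
The expected loss equals $\|g_\theta-f_{t,i}\|_2^2$ up to a constant. Comparing the objective (3) at $\hat\theta_{t,i}$ and at $\theta$ gives the claim. ∎

### A.9 Proof of Lemma 4.3

Put $A=2P$, $\rho=(8RA)^{-2}$, and $u_0=1-\rho$. Given $Y_1=y$, the vector $Y_{u_0}$ has law $\mathcal N(u_0y,u_0\rho I)$. Define
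$$\mathcal Kg(y)=\mathbb E[g_{u_0}(Y_{u_0})\mid Y_1=y]=\mathbb E\,g_{u_0}\bigl(u_0y+\sqrt{u_0\rho}\,Z\bigr).$$
This operator maps $\mathcal S$ to itself. For $0\le h\le R$, set
$$\mathcal N_h(g,u)=\max_{0\le j\le h}\frac{\|\nabla^jg_u(Y_u)\|_2}{A^jj!},\qquad\mathcal N_h(g)=\mathcal N_h(g,1).$$

*Step 1: Propagation of derivatives.* In each term of $G_j$, the tensor $\nabla^lm_u$ is contracted in its output index only. Applying Lemma A.2 slice by slice, we obtain
$$|G_j|\le\sum_{l=1}^j\binom jlP^ll!\,|\nabla^{j-l+1}g_u| .$$
Since $\binom jl\,l!\,(j-l+1)!\le j\cdot j!$ and $P/A=1/2$, it follows that
$$\frac{\|G_j\|_2}{A^jj!}\le jA\,\mathcal N_j(g,u).\tag{12}$$
By (7), $\nabla^jg_u(Y_u)$ is a conditional expectation of $\nabla^jg(Y_1)+\int_u^1G_j$. Grönwall's inequality then gives, for $u\ge u_0$,
$$\mathcal N_h(g,u)\le e^{RA\rho}\mathcal N_h(g)\le2\mathcal N_h(g).$$

*Step 2: Contraction.* Let $j\le h-1$. Differentiating the definition of $\mathcal K$ gives
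$$\nabla^j(g-\mathcal Kg)(Y_1)=\mathbb E\bigl[\nabla^jg(Y_1)-u_0^j\,\nabla^jg_{u_0}(Y_{u_0})\bigm|Y_1\bigr].$$
We use (7), Itô's isometry, (12), and $1-u_0^j\le j\rho$ to find
$$\frac{\|\nabla^j(g-\mathcal Kg)\|_2}{A^jj!}\le2\bigl(\sqrt\rho\,RA+\rho RA+\rho R\bigr)\mathcal N_h(g)\le\frac12\mathcal N_h(g).$$
Thus $\mathcal N_{h-1}(g-\mathcal Kg)\le\frac12\mathcal N_h(g)$. Since $\mathcal N_R(f)\le1$, we conclude that $\|(I-\mathcal K)^lf\|_2\le2^{-l}$ for $l\le R$.

*Step 3: Duality.* Telescoping gives
$$f=(I-\mathcal K)^Rf+\mathcal K\psi,\qquad\psi=\sum_{l<R}(I-\mathcal K)^lf,\qquad\|\psi\|_2\le2.$$
Let $g=f-\Pi_kf$. Lemma A.1, applied coordinatewise, gives
$$\|g_{u_0}(Y_{u_0})\|_2\le e^{-\rho k/(2P)}\|g\|_2\le2^{-R}\|g\|_2.$$
Therefore
$$\|g\|_2^2=\mathbb E_q\langle g,f\rangle=\mathbb E_q\langle g,(I-\mathcal K)^Rf\rangle+\mathbb E\langle g_{u_0}(Y_{u_0}),\psi_{u_0}(Y_{u_0})\rangle\le3\cdot2^{-R}\|g\|_2.\qquad∎$$

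### A.10 Proof of Lemma 4.4

For $t=0$, take $a_{0,i}=0$. For $t>0$, regard $f=f_{t,i}$ and $g=g_{t,i}$ as functions of $(X,Z)$. Let $U_\lambda$ be the Ornstein–Uhlenbeck operator in $Z$, which multiplies the Hermite component of degree $j$ by $e^{-\lambda j}$. Define
$$a_{t,i}(V_t)=\mathbb E[\nabla_ZU_\lambda g\mid V_t].$$
Since $\nabla_ZU_\lambda g=e^{-\lambda}U_\lambda\nabla g$ and $|\nabla g|_1\le\kappa$ almost everywhere, we have $|a_{t,i}|_1\le\kappa$.

The inequalities $je^{-2\lambda j}\le1/\lambda$ and $j(1-e^{-\lambda j})^2\le\lambda j^2$ give
$$\|\nabla_ZU_\lambda(g-f)\|_2^2\le\frac{\|g-f\|_2^2}\lambda,\qquad\|\nabla_Z(f-U_\lambda f)\|_2^2\le\lambda\bigl(\|\nabla f\|_2^2+\|\nabla^2f\|_2^2\bigr).$$
The last expression is at most $C\lambda$ by Lemma A.2. Conditioning on $V_t$ contracts $L^2$ and leaves $\nabla f$ unchanged. Averaging over $(t,i)$ thus gives $\epsilon^2\le2\zeta/\lambda+C\lambda$. Take $\lambda=\sqrt\zeta$. ∎

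### A.11 Proof of Lemma 4.5

The drift $m_t$ is $L$-Lipschitz. By the discrete Grönwall and Cauchy–Schwarz inequalities, the endpoint of any Euler scheme for $Y$ is a $P$-Lipschitz function of its standardized Gaussian increments. Gaussian concentration and convergence of the scheme give (5).

Suppose that $Q=\lceil e^{4K}\rceil$ of the laws satisfy $\mathrm{KL}(q_j\|p)\le K$. For each pair, take a $1$-Lipschitz function that attains their $W_1$-distance, and threshold it halfway between its two means. By (5), both errors of this test are at most $e^{-49K/8}$.

Let $E_j$ be the set on which $q_j$ wins all its tests. These sets are disjoint, and $q_j(E_j)\ge1/2$. Some $j$ has $p(E_j)\le1/Q$. For this $j$, data processing gives
$$\mathrm{KL}(q_j\|p)\ge\tfrac12\log Q-\log2>K,$$
a contradiction. ∎

### A.12 Proof of Lemma A.1

Assume that $g\neq0$ and $\Pi_kg=0$. Put $\Phi(u)=\mathbb Eg_u(Y_u)^2$ and $\Sigma_u=\nabla m_u\preceq LI$.

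*Step 1: Monotonicity.* By (7),
$$\Phi'=\mathbb E|\nabla g_u|^2,\qquad\Phi''=\mathbb E|\nabla^2g_u|^2-2\mathbb E\langle\nabla g_u,\Sigma_u\nabla g_u\rangle .$$
The law of $Y_u$ has score $m_u(y)-y/u$. For $\mathcal L=\Delta+(m_u-y/u)\cdot\nabla$, integration by parts gives $\Phi'=-\mathbb E[g_u\mathcal Lg_u]$ and
$$\mathbb E(\mathcal Lg_u)^2=\mathbb E|\nabla^2g_u|^2+\Phi'/u-\mathbb E\langle\nabla g_u,\Sigma_u\nabla g_u\rangle .$$
Wherever $\Phi>0$, Cauchy–Schwarz therefore yields
$$\Phi''\ge(\Phi')^2/\Phi-\Phi'/u-L\Phi'.$$
Equivalently, $e^{Lu}F(u)$ is nondecreasing, where $F=u\Phi'/\Phi$.

Fix $u_1$ with $\Phi(u_1)>0$. Below $u_1$, we have $F\le PF(u_1)$ as long as $\Phi$ stays positive. Integration gives
$$\Phi(u)\ge\Phi(u_1)(u/u_1)^{PF(u_1)},\qquad u\le u_1.\tag{13}$$
By continuity, $\Phi$ is positive on all of $(0,1]$.

*Step 2: Order of vanishing.* With $\lambda=\sqrt{u/(1-u)}$, we have $Y_u/\sqrt{u(1-u)}=\lambda Y_1+Z'$ for a standard Gaussian $Z'$ independent of $Y_1$. Put $\Gamma_\lambda(w)=\exp(\lambda\langle w,Y_1\rangle-\lambda^2|Y_1|^2/2)$. Bayes' formula gives
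$$\Phi(u)=\int\frac{\bigl(\mathbb E[g(Y_1)\Gamma_\lambda(w)]\bigr)^2}{\mathbb E\,\Gamma_\lambda(w)}\,\gamma(dw).$$
The Taylor coefficient of $\Gamma_\lambda$ of order $j$ in $\lambda$ is a polynomial of degree $j$ in $Y_1$. Orders up to $k$ therefore vanish against $g$.

Next, $\Gamma_\lambda\le\exp(|w|^2/16+4\lambda^2|Y_1|^2)$, and $Y_1$ is sub-Gaussian. For small $\lambda$, Taylor's theorem and Jensen's inequality thus give
$$\bigl|\mathbb E[g(Y_1)\Gamma_\lambda(w)]\bigr|\le K\lambda^{k+1}e^{|w|^2/8},\qquad\mathbb E\,\Gamma_\lambda(w)\ge e^{-K(1+|w|)}.$$
Here $K$ may depend on $g,k,\mu,d$, but not on $\lambda$ or $w$. Hence $\Phi(u)=O(u^{k+1})$ as $u\to0$.

*Step 3: Conclusion.* Comparison with (13) shows that $F\ge(k+1)/P$ on $(0,1]$. Integrating gives the first claim. Taking $k=0$ and $u=1$, and applying the bound on $F$ to $g-\mathbb E_qg$, gives the Poincaré inequality. ∎

### A.13 Proof of Lemma A.2

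For $j=1$, the claim follows from $L\le P$. For $j\ge2$, the tensor $\nabla^jm(y)$ is the cumulant of order $j+1$ of $\mu_{y,D}$. It is therefore also the corresponding cumulant of $\xi\sim\mu_{y,D}*\gamma$. By Lemma A.1, $\xi$ has Poincaré constant at most $P$.

Define the Appell polynomials
$$A_j(x)=\nabla_z^j\,\frac{e^{\langle z,x\rangle}}{\mathbb Ee^{\langle z,\xi\rangle}}\bigg|_{z=0}.$$
Then $A_0=1$, and $\mathbb EA_j(\xi)=0$ for $j\ge1$. For a symmetric tensor $S$ with slices $S_1,\dots,S_d$, we have $\partial_i\langle S,A_j\rangle=j\langle S_i,A_{j-1}\rangle$. The Poincaré inequality and induction give
$$\mathbb E\langle S,A_j(\xi)\rangle^2\le P^j(j!)^2|S|^2 .$$
Finally,
$$\nabla^j\langle w,m\rangle(y)=\mathbb E\bigl[\langle w,\xi-\mathbb E\xi\rangle A_j(\xi)\bigr].$$
By Cauchy–Schwarz, the norm of this tensor is at most $P^{(j+1)/2}j!\,|w|\le P^jj!\,|w|$. ∎

### A.14 Proof of Lemma A.3

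Given $X$, the variable $p(X+Z)$ is a polynomial of degree at most $k$ in $Z$. Its Hermite expansion gives $\|\nabla p\|_2^2\le k\|p\|_2^2$. Iterating proves the first claim.

For a tensor-valued polynomial $G$, apply the Poincaré inequality to $|G|^2$ and then use Cauchy–Schwarz:
$$\|G\|_4^4\le\|G\|_2^4+4P\|G\|_4^2\|\nabla G\|_4^2 .$$
Hence $\|G\|_4^2\le\|G\|_2^2+4P\|\nabla G\|_4^2$. Applying this to $p,\nabla p,\dots,\nabla^kp$ gives
$$\|p\|_4^2\le\sum_{j=0}^k(4Pk)^j\|p\|_2^2\le(1+4Pk)^k\|p\|_2^2.\qquad∎$$
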